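# Closed-Loop Equilibria of a Stochastic Capacity Expansion Game with Many Producers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $n$-producer game of irreversible capacity expansion of Hubert, Lolas and Sircar when producers observe each other's capacities. We assume independent multiplicative shocks, a smooth decreasing price, initial capacities of comparable size, initially profitable investment, and a large fixed bound on relative growth rates. The ordinary mean field limit does not determine who invests. We show that, on any finite horizon, every closed-loop Nash equilibrium has total capacity within $O(n^{-1/2})$ of the competitive path. It also solves, up to an error $O(n^{-1/8})$, the stochastic version of a new Hamilton–Jacobi/Fokker–Planck system, whose drift is not the derivative of its Hamiltonian. The deterministic version has solutions, and each of them generates approximate equilibria. For a linear price and all volatilities but at most one, we prove that the mean field game proposed by Hubert, Lolas and Sircar, with the same growth bound, approximates no closed-loop equilibrium: it misallocates an amount of investment bounded away from zero as $n\to\infty$. Uniqueness for the new system is left open.

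## 1 Introduction

Solar and wind capacity is built by many competing owners. Each new plant lowers the price received by all the others, and a surge of construction makes equipment and labor dearer for everyone. A model of this market should predict how much is built. It should also predict who builds it, since this determines how concentrated the industry becomes.

Games with many players are rarely solvable, and mean field games (MFGs) are the usual substitute. They have been applied to renewable investment by Aïd, Dumitrescu and Tankov (2021) [1], Alasseur, Basei, Bertucci and Cecchin (2023) [2] and Campi and Wu (2026) [4], among others.

Our starting point is the model of Hubert, Lolas and Sircar (2025) [12], where the price depends on total capacity and the unit installation cost on the total installation rate. Given these totals, a producer's profit is linear in their own capacity and investment. In the ordinary mean field limit, producers are therefore indifferent, and every division of total investment is an equilibrium. The actual division is decided by rents of order $n^{-2}$, inside payoffs of order $n^{-1}$. Following Li, Reppen and Sircar (2024) [16], the paper [12] breaks the tie by replacing each total with the producer's own contribution plus $n-1$ times a deterministic mean. We ask whether equilibria of the finite game behave in this way when capacities are observed.

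We work with the stochastic dynamics of [12, Section 5]. We add one feature, a fixed and sufficiently large bound on relative growth rates. Under Assumption 2.1 below, we obtain three results. Each covers all closed-loop equilibria, including history-dependent ones.

1. Total capacity and investment converge at rate $n^{-1/2}$ to the solution of the forward-backward ODE of [12] (Proposition 3.1).
2. The division of investment is governed by the new system (4.1), with a possibly random market-clearing multiplier (Theorem 4.1). Proposition 4.1 treats deterministic solutions and gives a converse.
3. For a linear price, and outside one exceptional value of the volatility, the MFG of [12] gets this division wrong at leading order (Theorem 5.1).

The existing convergence theory does not reach these questions. Lacker (2020) [14] and Djete (2023) [8] show that limits of closed-loop equilibria are weak mean field equilibria, which here would leave the division undetermined. The quantitative results of Cardaliaguet, Delarue, Lasry and Lions (2019) [5], Possamaï and Tangpi (2021) [18] and Cirant, Jackson and Redaelli (2025) [6] need best responses that stay nondegenerate as $n\to\infty$. In particular, [6] shows that observing one's rivals is asymptotically irrelevant in monotone games with weak interactions. Here the interactions are as large as the rents, and observation matters. For a fixed number of firms, it has been known to matter in linear-quadratic capacity games since Reynolds (1987) [19]. The paper [12] also mentions a separate error analysis of its approximation, which we have not seen.

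Several of our tools are borrowed. We describe equilibria by backward SDEs, as in Hamadène, Lepeltier and Peng (1997) [11] and [18], and compare value functions along equilibrium paths, as in [5]. The principle that few players can influence a common variable appears in Al-Najjar and Smorodinsky (2000) [3] and in [14]. The new step is to subtract the market value of capacity from each payoff and to estimate the remaining rent uniformly in $n$.

Section 2 sets up the game, and Section 3 treats the totals. Section 4 derives the new system, and Section 5 compares it with the MFG of [12]. Section 6 lists open questions.

## 2 Model formulation

There are $n=N+1$ producers. Producer $i$ has capacity $x^i$ and installation rate $\nu^i$, with

$$dx^i_t=(\nu^i_t-\delta x^i_t)\,dt+\sigma x^i_t\,dW^i_t,$$

where the $W^i$ are independent Brownian motions. Writing $X=\sum_i x^i$ and $K=\sum_i\nu^i$, producer $i$ maximizes

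$$J_i=\mathbb E\int_0^Te^{-rt}\Big(\pi(X_t)x^i_t-\nu^i_t(\alpha+\beta K_t)\Big)dt,\qquad \pi:=h(P-c).$$

Here $P$ is the price function, $c$ the production cost and $h$ the number of production hours. The constants $T,r,\delta,\sigma,\alpha,\beta,h$ are positive.

A *strategy* is a progressively measurable functional of the paths of all capacities, such that

$$0\le\nu^i_t\le Mx^i_t. \tag{2.1}$$

The upper bound is our addition to [12]. The dynamics are understood in the weak sense. If $\mathbb P^0$ is the law of the capacities without investment, a profile of strategies defines $\mathbb P\sim\mathbb P^0$ through the bounded Girsanov kernel $(\nu^i/\sigma x^i)_i$. Martingales under $\mathbb P$ are stochastic integrals with respect to $W$. An *equilibrium* is a profile from which no producer gains by changing strategy.

Let $k(v)=(v-\alpha)^+/\beta$. By [12, Proposition 3.1], for a Lipschitz decreasing price the system

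$$\dot X^\circ=k(u)-\delta X^\circ,\quad X_0^\circ=X_0,\qquad \dot u=(r+\delta)u-\pi(X^\circ),\quad u_T=0, \tag{2.2}$$

has a unique solution. We set $K^\circ=k(u)$. The following assumption is in force throughout.

**Assumption 2.1.**

(i) $\pi\in C^2(\mathbb R)$, $\pi'<0$, and $\pi',\pi''$ are bounded.

(ii) $\sum_ix^i_0=X_0$ and $c_0\le nx^i_0\le c_1$, where $X_0,c_0,c_1>0$ do not depend on $n$.

(iii) $u_0>\alpha$.

(iv) $M$ does not depend on $n$, and $MX_0e^{-\delta T}\ge4K_{\max}$, where $K_{\max}=\pi(0)/(\beta(r+\delta))$.

Part (i) covers the linear price, and the inverse price after a modification near zero. Part (iii) holds under [12, Assumption 3.1].

Let $T^\star\in(0,T)$ be the first time at which $u=\alpha$. Whenever $u\le\alpha$ and $\dot u\le0$, we have $\ddot u=(r+\delta)\dot u+\delta X^\circ\pi'(X^\circ)<0$. This excludes $\dot u_{T^\star}=0$ and keeps $\dot u$ negative afterwards. Hence $K^\circ>0$ exactly on $[0,T^\star)$, and

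$$|t-T^\star|\le C|u_t-\alpha|,\qquad t\in[0,T]. \tag{2.3}$$

The sensitivity of $u$ to total capacity is measured by the solution of

$$\dot b=(r+2\delta)b+\mathbf 1_{\{t<T^\star\}}\,b^2/\beta+\pi'(X^\circ),\qquad b_T=0, \tag{2.4}$$

which is bounded and is positive on $[0,T)$.

**Notation.** We rescale by $y^i=nx^i$ and $a^i=n\nu^i$. We write $\langle f^i\rangle=\frac1n\sum_if^i$, so that $X=\langle y^i\rangle$ and $K=\langle a^i\rangle$. The empirical measure of the $y^i_t$ is $m^n_t$. We also set

$$\|f\|^2=\mathbb E\int_0^Tf_t^2\,dt,\qquad \mathcal L=\tfrac12\sigma^2y^2\partial_{yy}-\delta y\partial_y,\qquad \Psi(y,\theta)=\min\{My,\theta^+/\beta\}.$$

Constants $C$ depend only on the model parameters and the data in Assumption 2.1. They do not depend on $n$ or on the strategies.

**Proposition 2.1.** *For every $n$, there is an equilibrium in Markov strategies.*

We first characterize equilibria. Given a profile, let $\mathcal J^i_t$ be $n$ times the continuation payoff of producer $i$. Then $\mathcal J^i_T=0$ and

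$$d\mathcal J^i=\big(r\mathcal J^i-\pi(X)y^i+a^i(\alpha+\beta K)\big)dt+\sum_j\mathcal Z^{ij}dW^j.$$

**Lemma 2.1.** *A profile is an equilibrium if and only if, $dt\otimes\mathbb P$-almost everywhere and for all $i$,*

$$a^i=\Psi(y^i,\theta^i),\qquad\theta^i:=n\Big(\frac{\mathcal Z^{ii}}{\sigma y^i}-\alpha-\beta K\Big). \tag{2.5}$$

*Proof.* Suppose producer $i$ switches to $\tilde a$. Then $K$ increases by $(\tilde a-a^i)/n$, and $W^i$ acquires the drift $(\tilde a-a^i)/\sigma y^i$ under the new measure $\tilde{\mathbb P}\sim\mathbb P$. Applying Itô's formula to $e^{-rt}\mathcal J^i$, we find

$$n^2(\tilde J_i-J_i)=\tilde{\mathbb E}\int_0^Te^{-rt}(\tilde a-a^i)(\theta^i-\beta\tilde a)\,dt.$$

Under (2.5), the integrand is nonpositive. Conversely, the choice $\tilde a=\frac12(a^i+\Psi(y^i,\theta^i))$ makes it at least $\frac\beta4(a^i-\Psi(y^i,\theta^i))^2$. ∎

*Proof of Proposition 2.1.* Given $p^i=\mathcal Z^{ii}/\sigma y^i$, (2.5) is the optimality condition for the strictly concave function

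$$\sum_ia^i(p^i-\alpha)-\frac\beta{2n}\Big[\Big(\sum_ia^i\Big)^2+\sum_i(a^i)^2\Big]$$

on $\prod_i[0,My^i]$. It thus has a unique solution $A(y,p)$, which is continuous.

Consider the Markov growth rates $g=(a^i/y^i)_i$ with values in $[0,M]^n$. They form a closed convex subset of $L^1$ of a finite measure equivalent to $dt\,dy$. For such $g$, we have $\mathcal J^i_t=V^i(t,y_t)$ and $p^i=\partial_{y^i}V^i$. In the variables $\log y^j$, the function $V^i$ solves a linear parabolic equation with constant diffusion and bounded drift. By interior $W^{1,2}_p$ estimates [13], the $V^i$ and their gradients are locally bounded and equicontinuous, uniformly in $g$. By Girsanov's formula, they depend continuously on $g$. The map $g\mapsto(A^i(y,p)/y^i)_i$ is therefore continuous and compact. Schauder's theorem gives a fixed point, which satisfies (2.5). ∎

Set $\Gamma_n=n^{1/60}$. For a large constant $C_1$, let $\tau$ be the first time, capped at $T$, at which one of the following inequalities fails:

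$$\Gamma_n^{-1}<y^i_t<\Gamma_n\ \text{ for all } i,\qquad X_t>\tfrac12X_0e^{-\delta T},\qquad\langle(y^i_t)^4\rangle<C_1.$$

**Lemma 2.2.** *The following hold uniformly over all profiles.*

(i) *The variables $\sup_t(y^i_t+1/y^i_t)$ have bounded moments of all orders, and $\mathbb P(\tau<T)=O(n^{-l})$ for every $l$.*

(ii) *For $t>0$ and a nonempty open interval $I\subset(0,\infty)$, $1/m^n_t(I)$ is bounded in probability as $n\to\infty$.*

*Proof.* (i) We have $G^i\le y^i\le e^{MT}G^i$, where the processes $G^i_t=y^i_0e^{\sigma W^i_t-(\delta+\sigma^2/2)t}$ are independent. The three inequalities defining $\tau$ are controlled, in order, by Gaussian tails, by the Burkholder inequality for $e^{\delta t}\langle G^i_t\rangle$, and by Rosenthal's inequality for $\langle\sup_t(G^i_t)^4\rangle$.

(ii) Let $f(s,y)=\mathbb P^0(y^i_t\in I\mid y^i_s=y)$, and let $\ell^i$ be the stochastic exponential of $-\int(a^i/\sigma y^i)\,dW^i$. The processes $\ell^i_sf(s,y^i_s)$ are orthogonal martingales, bounded in $L^2$. Hence

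$$\langle\ell^i_t\mathbf 1_I(y^i_t)\rangle=\langle f(0,y^i_0)\rangle+O(n^{-1/2})\quad\text{in }L^2,$$

and $\langle f(0,y^i_0)\rangle$ is bounded below. We conclude from $m^n_t(I)\ge\langle\ell^i_t\mathbf 1_I(y^i_t)\rangle^2/\langle(\ell^i_t)^2\rangle$. ∎

By (i), a variable bounded in $L^2$ by a power of $n$ has expectation $O(n^{-l})$ on $\{\tau<T\}$. We call such terms *negligible*. The lemma also shows that the flows $(\mathbb Em^n_t)_t$ are relatively compact for uniform convergence in the 1-Wasserstein distance, and that their limits have full support in $(0,\infty)$ for $t>0$.

We will use the following energy estimate twice. Suppose that $dY^i=\mu^idt+\sum_jZ^{ij}dW^j$ with square-integrable coefficients, and that $\langle(\mu^i)^2\rangle\le C\langle(Y^i)^2+(Z^{ii})^2\rangle+e$ before $\tau$. Itô's formula for $e^{\vartheta t}\langle(Y^i)^2\rangle$, with $\vartheta$ large, gives

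$$\langle(Y^i_0)^2\rangle+\mathbb E\int_0^\tau\langle(Z^{ii})^2\rangle dt\le C\,\mathbb E\Big[\langle(Y^i_\tau)^2\rangle+\int_0^\tau e_t\,dt\Big]. \tag{2.6}$$

## 3 Aggregate capacity

For any profile, define the market value of a unit of capacity and the rescaled margin on new capacity:

$$U_t=\mathbb E_t\int_t^Te^{-(r+\delta)(s-t)}\pi(X_s)\,ds,\qquad\Lambda_t=n(U_t-\alpha-\beta K_t).$$

Since $U\le\beta K_{\max}$, we have $\Lambda^+\le Cn$. Define $\eta^j$ and $\mathcal E$ by

$$dU=\big((r+\delta)U-\pi(X)\big)dt+\frac\sigma n\sum_j(\eta^j-by^j)\,dW^j,\qquad\mathcal E=\mathbb E\int_0^T\langle(\eta^i)^2\rangle dt. \tag{3.1}$$

**Proposition 3.1.** *For $n$ large, every equilibrium satisfies*

$$\mathbb E\sup_t|X_t-X^\circ_t|^2+\|K-K^\circ\|^2\le\frac Cn,\qquad\|\Lambda^+\|\le C,\qquad\mathcal E\le C\Gamma_nn^{-1/3}.$$

In particular, no history-dependent scheme sustains a positive margin of order larger than $1/n$ in mean square. The proof relies on the stability of (2.2), which follows from the monotonicity method of Peng and Wu (1999) [17].

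**Lemma 3.1.** *For any profile, let $\gamma=K-k(U)$. Then*

$$\mathbb E\sup_t|X_t-X^\circ_t|^2+\|K-K^\circ\|^2\le C(\|\gamma\|^2+n^{-1}),\qquad\mathcal E\le C(n\|\gamma\|^2+n^{-1/2}).$$

*Proof.* Let $d\mathcal M=\frac\sigma n\sum_jy^jdW^j$, and let $S$ solve

$$dS=-(\delta+\mathbf 1_{\{t<T^\star\}}b/\beta)S\,dt+d\mathcal M,\qquad S_0=0.$$

Then $\mathbb E\sup|S|^l=O(n^{-l/2})$ for all $l$. By (2.4), the processes $\tilde X=X^\circ+S$ and $\tilde U=u-bS$ satisfy

$$d\tilde X=(k(\tilde U)-\delta\tilde X+R_1)\,dt+d\mathcal M,\qquad d\tilde U=((r+\delta)\tilde U-\pi(\tilde X)+R_2)\,dt-b\,d\mathcal M,$$

with $|R_1|\le C|S|\mathbf 1_{\{|u-\alpha|\le b|S|\}}$ and $|R_2|\le CS^2$. By (2.3), $\|R_1\|^2+\|R_2\|^2\le Cn^{-3/2}$.

Write $\Delta X=X-\tilde X$, $\Delta U=U-\tilde U$, $\Delta k=k(U)-k(\tilde U)$ and $\Delta\pi=\pi(X)-\pi(\tilde X)$. Then $\Delta X_0=\Delta U_T=0$ and

$$d\Delta X=(\Delta k-\delta\Delta X+\gamma-R_1)\,dt,\qquad d\Delta U=((r+\delta)\Delta U-\Delta\pi-R_2)\,dt+\frac\sigma n\sum_j\eta^jdW^j.$$

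Let $\varrho=\|\gamma\|+\|R_1\|+\|R_2\|$. The usual forward and backward estimates give

$$\mathbb E\sup|\Delta X|^2+\|\Delta U\|^2+\mathcal E/n\le C(\|\Delta k\|^2+\varrho^2).$$

Now apply Itô's formula to $e^{-rt}\Delta X\Delta U$. Since $\Delta U\Delta k\ge\beta(\Delta k)^2$ and $\Delta X\Delta\pi\le0$, we obtain $\|\Delta k\|^2\le C\varrho(\|\Delta X\|+\|\Delta U\|)$. Hence $\|\Delta k\|\le C\varrho$, and both claims follow. ∎

*Proof of Proposition 3.1.* Define the rescaled rent $Y^i=n(\mathcal J^i-y^iU)$. It vanishes at $T$, and $|Y^i|\le Cny^i(1+X)$. By Itô's formula and (3.1),

$$dY^i=\big(rY^i-a^i\Lambda+\sigma^2b(y^i)^2-\sigma^2y^i\eta^i\big)dt+\sum_jZ^{ij}dW^j, \tag{3.2}$$

where $Z^{ii}=n\mathcal Z^{ii}-n\sigma y^iU-\sigma y^i(\eta^i-by^i)$. Therefore

$$\theta^i=\Lambda+z^i/y^i,\qquad z^i:=Z^{ii}/\sigma+y^i\eta^i-b(y^i)^2. \tag{3.3}$$

*Step 1: the margin.* We work before $\tau$. If $a^i>0$, then $\theta^i>0$ by (2.5), so that

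$$a^i\Lambda^-\le(a^i/y^i)|z^i|\le M|z^i|. \tag{3.4}$$

If $\Lambda>0$, then $K\le K_{\max}\le MX/2$. The producers with $a^i<My^i$ thus hold at least half of the total capacity. Each of them has $\theta^i<\beta My^i$, and hence $y^i\Lambda\le\beta M(y^i)^2+|z^i|$. Summing over them gives

$$\Lambda^+\le C(1+\langle|z^i|\rangle). \tag{3.5}$$

Together, these bounds yield $\langle(a^i\Lambda)^2\rangle\le C(1+\langle(z^i)^2\rangle)$. We may therefore apply (2.6) to (3.2), with a negligible terminal term, and obtain

$$\mathcal V:=\mathbb E\int_0^\tau\langle(z^i)^2\rangle dt\le C(1+\Gamma_n^2\mathcal E). \tag{3.6}$$

*Step 2: the gap $\gamma$.* If $\Lambda\ge0$, then $\gamma=-\Lambda/(n\beta)$. If $\Lambda<0$, then $0\le\gamma\le\min\{K,\Lambda^-/(n\beta)\}$. In this second case, (3.4) and the Cauchy–Schwarz inequality give, before $\tau$,

$$(K\Lambda^-)^2\le\langle(a^i/y^i)^2\rangle\langle(z^i)^2\rangle\le M\Gamma_nK\langle(z^i)^2\rangle,$$

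and so $\gamma^3\le C\Gamma_nn^{-2}\langle(z^i)^2\rangle$. In both cases, $\gamma^2\le C\Gamma_nn^{-4/3}(1+\langle(z^i)^2\rangle)$. The contribution of $[\tau,T]$ is negligible, so

$$\|\gamma\|^2\le C\Gamma_nn^{-4/3}(1+\mathcal V).$$

*Step 3: conclusion.* Lemma 3.1 and (3.6) now give $\mathcal E\le C\Gamma_nn^{-1/3}(1+\Gamma_n^2\mathcal E)$. Since $\mathcal E$ is finite and $\Gamma_n^3n^{-1/3}\to0$, the bound on $\mathcal E$ follows. Then $\mathcal V\le C$ and $\|\gamma\|^2\le C/n$. The other bounds follow from (3.5) and Lemma 3.1. ∎

## 4 Heterogeneous producers

We now determine how investment is divided. Set

$$\Phi(t,y,\xi)=\Psi(y,\xi-b_ty),\qquad H(t,y,\xi)=\xi\,\Phi(t,y,\xi).$$

The limit system has three unknowns: a rent $w(t,y)$, a flow of capacity distributions $m_t$ starting from a given $m_0$, and a margin $\lambda_t$. It reads

$$\begin{aligned}
&\partial_tw+\mathcal Lw-rw+H(t,y,\lambda_t+\partial_yw)-\sigma^2b_ty^2=0,\qquad w(T,\cdot)=0,\\
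&\partial_tm=\mathcal L^*m-\partial_y(\phi m),\qquad\phi(t,y):=\Phi(t,y,\lambda_t+\partial_yw),\\
&\textstyle\int\phi(t,y)\,m_t(dy)=K^\circ_t.
\end{aligned} \tag{4.1}$$

The system has a simple interpretation. Rivals offset whatever investment they can predict from observed capacities, so only the unexpected part $a-\phi$ moves the market. A producer thus maximizes $a(\lambda+\partial_yw)-(\beta a+by)(a-\phi)$. Requiring the maximizer to equal $\phi$ yields $\Phi$, and the maximum is then $H$. The term $-\sigma^2by^2$ is the covariance between a producer's shocks and the value of capacity.

Unlike in a standard MFG, $\Phi\ne\partial_\xi H$. The reason is that producers cannot commit to future investment, much like the large shareholder of DeMarzo and Urošević (2006) [7]. The multiplier $\lambda$ plays the role of the clearing price in Gomes and Saúde (2021) [10].

### 4.1 Theoretical results

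Given an equilibrium, consider the first equation of (4.1) driven by the random margin $\Lambda$:

$$dw^n=-\big(\mathcal Lw^n-rw^n+H(t,y,\Xi^n)-\sigma^2by^2\big)dt+\sum_jq^jdW^j,\qquad w^n(T,\cdot)=0. \tag{4.2}$$

Here $\Xi^n=\Lambda_t+\partial_yw^n$, and we set $\phi^n=\Phi(t,y,\Xi^n)$. This equation has one space variable and depends on the equilibrium only through the scalar process $\Lambda$ and its filtration.

**Theorem 4.1.** *Under Assumption 2.1, for $n$ large, every equilibrium satisfies*

$$\mathbb E\int_0^T\big\langle|a^i_t-\phi^n(t,y^i_t)|^2\big\rangle dt+\big\langle|n^2(J_i-x^i_0U_0)-w^n(0,y^i_0)|^2\big\rangle\le Cn^{-1/4}.$$

*Consequently, $(\phi^n,m^n)$ satisfies the last two equations of (4.1) up to errors $O(n^{-1/8})$ in $L^2(dt\otimes\mathbb P)$. The Fokker–Planck equation is understood in integrated form, against any fixed test function in $C^2_c(0,\infty)$.*

We first make sense of (4.2). Let $D=y\partial_y$ be the derivative in $\log y$. Let $\mathcal H^l$ be the space with norm

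$$|f|_l^2=\sum_{j\le l}\int_0^\infty\frac{|D^jf|^2}{(y^3+y^{-3})^2}\,\frac{dy}y.$$

Inspecting the three regions $\Phi=0$, $0<\Phi<My$ and $\Phi=My$, we find

$$0\le H\le My\xi^+,\qquad0\le\partial_\xi H\le Cy,\qquad-C\min\{y,\xi^+\}\le\partial_yH\le M\xi^+. \tag{4.3}$$

**Lemma 4.1.** *Equation (4.2) has a unique adapted solution with $w^n\in L^2(dt\otimes\mathbb P;\mathcal H^2)$ and $q^j\in L^2(dt\otimes\mathbb P;\mathcal H^1)$. Its paths are continuous in $\mathcal H^1$. With $F=H(t,y,\Xi^n)$, we have*

$$\sup_t|w^n_t|_1\le Cn,\qquad\mathbb E\int_0^T\Big(|w^n|_2^2+|F|_1^2+\sum_j|q^j|_1^2\Big)dt\le C. \tag{4.4}$$

*Proof.* This is the standard $L^2$ theory of backward SPDEs; see Du and Meng (2010) [9]. We recall why the constants do not depend on $n$. In $\log y$, the operator $\mathcal L=\frac{\sigma^2}2D^2-(\delta+\frac{\sigma^2}2)D$ has constant coefficients. For a given source $F$, the solution is the conditional expectation of the pathwise solution of the backward heat equation, and $q$ comes from martingale representation. Itô's formula for $|w^n|_1^2$ gives

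$$|w^n_t|_1^2+\mathbb E_t\int_t^T\Big(|w^n|_2^2+\sum_j|q^j|_1^2\Big)ds\le C\,\mathbb E_t\int_t^T|F-\sigma^2by^2|_0^2\,ds,$$

where the number of Brownian motions plays no role.

By (4.3), $w^n\mapsto F$ is Lipschitz from $\mathcal H^1$ to $\mathcal H^0$, so Picard iteration gives existence and uniqueness. Moreover, $|F|_l\le C(\Lambda^++|w^n|_{l+1})$ for $l=0,1$. By Gronwall's lemma, the right-hand side above is at most $C(1+\mathbb E_t\int_t^T(\Lambda^+)^2ds)$. We conclude using $\Lambda^+\le Cn$ and Proposition 3.1. ∎

The bound on the *sum* of the $|q^j|_1^2$ is the key point. It says that a typical producer's noise has almost no effect on $w^n$.

*Proof of Theorem 4.1.* Write $w=w^n$. Let $f^\varepsilon$ denote mollification in $\log y$ at scale $\varepsilon=n^{-1/2}$, which commutes with $\mathcal L$. For $\Gamma_n^{-1}\le y\le\Gamma_n$,

$$|f^\varepsilon-f|(y)\le C\Gamma_n^3\varepsilon^{1/2}|f|_1,\qquad(|f^\varepsilon|+|Df^\varepsilon|)(y)\le C\Gamma_n^3\varepsilon^{-1/2}|f|_1. \tag{4.5}$$

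Define the errors

$$e^i=y^i|\eta^i|+\big(\varepsilon y^2+|F^\varepsilon-F|+|Dw^\varepsilon-Dw|+|q^{i,\varepsilon}|+|Dq^{i,\varepsilon}|\big)(y^i).$$

By Proposition 3.1, (4.4) and (4.5),

$$\mathbb E\int_0^\tau\langle(e^i)^2\rangle dt\le C\Gamma_n^2\mathcal E+C\Gamma_n^6\Big(\varepsilon+\frac1{n\varepsilon}\Big)\le C\Gamma_n^3n^{-1/3}. \tag{4.6}$$

Let $\hat Y^i=Y^i-w^\varepsilon(t,y^i)$. By (3.2) and the Itô–Wentzell formula, its $dW^i$ coefficient is $\hat Z^{ii}=Z^{ii}-\sigma Dw^\varepsilon-q^{i,\varepsilon}$, and its drift is

$$\mu^i=r\hat Y^i+F^\varepsilon-a^i(\Lambda+\partial_yw^\varepsilon)+\sigma^2b\big(y^2-(y^2)^\varepsilon\big)-\sigma^2y^i\eta^i-\sigma Dq^{i,\varepsilon}.$$

All functions of $y$ are evaluated at $y^i$.

Put $\xi^i=\theta^i+by^i$. Then (2.5) says that $a^i=\Phi(t,y^i,\xi^i)$, so $a^i\xi^i=H(t,y^i,\xi^i)$. By (3.3),

$$y^i|\xi^i-\Xi^n|=|Z^{ii}/\sigma+y^i\eta^i-Dw|\le C(|\hat Z^{ii}|+e^i). \tag{4.7}$$

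Using (4.3), we obtain

$$|F-a^i\Xi^n|\le|H(t,y^i,\Xi^n)-H(t,y^i,\xi^i)|+a^i|\xi^i-\Xi^n|\le Cy^i|\xi^i-\Xi^n|.$$

Hence $|\mu^i|\le C(|\hat Y^i|+|\hat Z^{ii}|+e^i)$, and (2.6) applies. Its terminal term is negligible, by (4.4) and because $\hat Y^i_T=0$. With (4.6), this gives

$$\langle(\hat Y^i_0)^2\rangle+\mathbb E\int_0^\tau\langle(\hat Z^{ii})^2\rangle dt\le C\Gamma_n^3n^{-1/3}.$$

Before $\tau$, (4.7) yields $|a^i-\phi^n(t,y^i)|\le C\Gamma_n(|\hat Z^{ii}|+e^i)$. After $\tau$, this difference is at most $My^i$, and its contribution is negligible. Since $\Gamma_n^5n^{-1/3}=n^{-1/4}$, the estimate on the installation rates follows. The estimate on the payoffs follows from $Y^i_0=n^2(J_i-x^i_0U_0)$ and (4.5).

Finally, the clearing condition follows from $\|K-K^\circ\|\le Cn^{-1/2}$. The Fokker–Planck equation follows from Itô's formula for $\langle\varphi(y^i_t)\rangle$, whose martingale part is $O(n^{-1/2})$. ∎

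Below, convergence *in measure* refers to $dt\otimes\mathbb P$, where $\mathbb P$ is the law of the $n$th equilibrium.

**Corollary 4.1.** *Let $\psi^n(t,y)$ be deterministic functions which, for each $t$, are locally equicontinuous in $y$. Suppose that $\mathbb E\int_0^T\langle|a^i-\psi^n(t,y^i)|\rangle dt\to0$ along a sequence of equilibria. Then $\phi^n-\psi^n\to0$ locally uniformly in $y$, in measure.*

*Proof.* By Theorem 4.1, $\int|\phi^n-\psi^n|\,dm^n_t\to0$ in measure. On a compact set, the $\frac12$-Hölder seminorm of $\phi^n(t,\cdot)$ is at most a constant times $1+|w^n_t|_2$, which is bounded in $L^2$. Suppose $|w^n_t|_2\le R$ and $|\phi^n-\psi^n|>\epsilon$ somewhere in this set. Then $|\phi^n-\psi^n|>\epsilon/2$ on one of finitely many intervals that do not depend on $n$. Lemma 2.2(ii) and dominated convergence in $t$ conclude the proof. ∎

### 4.2 Deterministic solutions

Let $m_0$ be supported in $[c_0,c_1]$, with mean $X_0$. A *solution* of (4.1) is a deterministic triple with $\lambda^+\in L^2(0,T)$ and $w\in L^2(0,T;\mathcal H^2)$, such that the clearing condition holds for almost every $t$. The drift is bounded in $\log y$, so $m_t$ is the law of the diffusion with installation rate $\phi$. It has full support for $t>0$.

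After $T^\star$, clearing forces $\phi=0$, and then $\partial_yw\le0$. We may therefore take $\lambda=0$ there, and we always do.

**Proposition 4.1.** *Suppose that $m^n_0\to m_0$.*

(i) *System (4.1) has a solution.*

(ii) *Let $0\le\phi(t,y)\le My$ be deterministic, measurable, and continuous in $y$. If a sequence of equilibria satisfies*

$$\mathbb E\int_0^T\langle|a^i_t-\phi(t,y^i_t)|\rangle dt\to0, \tag{4.8}$$

*then $\phi$ is the feedback of a solution of (4.1), for almost every $t$.*

(iii) *Conversely, for each solution of (4.1), there are profiles satisfying (4.8) for which the largest gain from a unilateral deviation, averaged over producers, is $o(n^{-2})$.*

The precision in (iii) is the relevant one, since rents are of order $n^{-2}$. We need two lemmas.

**Lemma 4.2.** *Let $\mu$ be a probability measure on $(0,\infty)$ with full support and finite mean. Let $f$ be continuous, and let $0<K<M\int y\,d\mu$. Then*

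$$\int\Psi(y,\ell+f(y))\,\mu(dy)=K$$

*has a unique root $\ell$. At this root, $0<\Psi<My$ on a nonempty open set. If $K_j\to K$, $f_j\to f$ locally uniformly, and $\mu_j\to\mu$ in the 1-Wasserstein distance, then any corresponding roots converge to $\ell$.*

*Proof.* The left-hand side is continuous and nondecreasing in $\ell$, with limits $0$ and $M\int y\,d\mu$. At a root, the continuous function $\Psi/y$ is neither identically $0$ nor identically $M$. It thus takes intermediate values on an open set. The level $K$ is therefore crossed strictly, which gives uniqueness and stability. ∎

**Lemma 4.3.** *If $\lambda^+\in L^2$, the solution of the first equation of (4.1) satisfies*

$$-Cy\le\partial_yw(t,y)\le Me^{MT}\int_t^T\lambda_s^+ds,$$

*with $C$ independent of $\lambda$. Moreover, there is a constant $R$ with the following property. If $0<t<T^\star$ and $m_t$ is generated by any admissible feedback, then the root $\ell$ of $\int\Phi(t,y,\ell+\partial_yw)\,dm_t=K^\circ_t$ lies in $[-Me^{MT}\int_0^T\lambda^+,R]$.*

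*Proof.* The function $p=\partial_yw$ is a weak solution of

$$\partial_tp+\mathcal Lp+(\sigma^2+\partial_\xi H/y)Dp-(r+\delta)p+\partial_yH-2\sigma^2by=0,\qquad p(T,\cdot)=0.$$

By (4.3), the drift is bounded and $-Cy\le\partial_yH\le M(\lambda^++p^+)$. We compare $p$ with $-(e^{C'(T-t)}-1)y$, for $C'$ large, and with $\int_t^TMe^{M(s-t)}\lambda^+_sds$. This gives the two bounds.

The upper bound on $p$ and $K^\circ_t>0$ give the lower bound on $\ell$. The lower bound on $p$ shows that $\Phi(t,y,R+p)=My$ for $y\le R/C$. Since $m_t$ has bounded second moment and mean at least $X_0e^{-\delta T}$, the integral at $\ell=R$ exceeds $K_{\max}\ge K^\circ_t$ when $R$ is large. ∎

In particular, $\lambda$ and $\phi$ are bounded for every solution of (4.1).

*Proof of Proposition 4.1.* (i) Consider the set of $\lambda\in L^2(0,T)$ which vanish after $T^\star$ and take values in $[-Me^{MT}RT,R]$. Given $\lambda$, solve the first two equations of (4.1). By Lemma 4.3, $\phi=0$ after $T^\star$. Let $\lambda'_t$ be the root in Lemma 4.3 for $t<T^\star$, and zero afterwards. Then $\lambda'$ belongs to the same set.

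By interior parabolic estimates and tightness, $(\partial_yw,m)$ ranges over a relatively compact set and depends continuously on $\lambda$. Limits of the $m_t$ have full support, because the drifts are uniformly bounded. By Lemma 4.2, convergence of $(\partial_yw,m)$ implies pointwise convergence of $\lambda'$. Thus $\lambda\mapsto\lambda'$ is continuous and compact, and Schauder's theorem applies.

(ii) Along a subsequence, $\mathbb Em^n\to m$ and $\mathbb Ew^n\rightharpoonup w$ in $L^2(0,T;\mathcal H^2)$. By (4.8) and Proposition 3.1, $(\phi,m)$ satisfies the Fokker–Planck equation and the clearing condition. By Corollary 4.1, $\phi^n\to\phi$. After $T^\star$, we have $\phi=0$, and $H(t,y,\Xi^n)=\phi^n(\Xi^n)^+\to0$ in $L^1_{\rm loc}$. Thus (4.1) holds there with $\lambda=0$.

For almost every $t<T^\star$, choose measurably a rational $\bar y_t$ with $0<\phi(t,\bar y_t)<M\bar y_t$. Set

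$$\bar\xi_t=\beta\phi(t,\bar y_t)+b_t\bar y_t,\qquad\lambda_t=\bar\xi_t-\partial_yw(t,\bar y_t),\qquad\tilde\Xi^n=\bar\xi_t+\partial_yw^n(t,y)-\partial_yw^n(t,\bar y_t).$$

Since $\phi^n(t,\bar y_t)\to\phi(t,\bar y_t)$, we have $\Xi^n-\tilde\Xi^n\to0$ in measure. On each set of times where $\bar y_t$ is constant, $\tilde\Xi^n$ is locally bounded in $L^2$, and $\mathbb E\tilde\Xi^n\rightharpoonup\xi:=\lambda+\partial_yw$.

By (4.4) and uniform integrability, $\mathbb EH(t,y,\Xi^n)\rightharpoonup\phi\xi$. In the same way, $\lambda$ is at most a weak limit of $\mathbb E\Lambda^+$, so $\lambda^+\in L^2$. The function $\tilde\phi^n=\Phi(t,y,\tilde\Xi^n)$ tends to $\phi$ in measure and satisfies

$$(gy-\tilde\phi^n)(\tilde\Xi^n-by-\beta\tilde\phi^n)\le0,\qquad g\in[0,M].$$

These inequalities pass to the limit and give $\phi=\Phi(t,y,\xi)$. Taking expectations in (4.2) now yields the first equation of (4.1).

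(iii) Write $\phi^i=\phi(t,y^i)$. We prescribe the total rate

$$K=\min\{MX,\,k(U-\lambda_t/n)\}.$$

If $K\le\langle\phi^i\rangle$, set $a^i=(1-\rho)\phi^i$. Otherwise, set $a^i=(1-\rho)\phi^i+\rho My^i$. In both cases, $\rho\in[0,1]$ is the least number such that $\langle a^i\rangle=K$.

These rates depend on $U$, so (3.1) becomes a scalar BSDE under $\mathbb P^0$. Its generator is continuous, with linear growth and square-integrable data. It therefore has a solution, by Lepeltier and San Martín (1997) [15], and this defines a profile.

Before $\tau$, and for $n$ large, we have $|\gamma|\le C/n$ and $\Lambda\le\lambda$, with $\Lambda=\lambda$ when $K>0$. By Lemma 3.1, $\mathcal E\to0$ and $(X,K)\to(X^\circ,K^\circ)$.

To prove (4.8), let $\mathbb Q$ be the law under which all producers use $\phi$. They are then independent, and $\mathbb E^{\mathbb Q}\langle\phi^i_t\rangle\to K^\circ_t$ for almost every $t$. Let $nI_t$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ up to time $t$. Girsanov's formula, the entropy inequality and Hoeffding's inequality give

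$$I_t\le C\,\mathbb E\int_0^t\rho_s^2\,ds,\qquad\mathbb E|\langle\phi^i_t\rangle-K^\circ_t|^2\le CI_t+o(1).$$

For $t<T^\star$, we have $0<K^\circ_t<MX^\circ_t$, and therefore

$$\rho\le C_t\big(|\langle\phi^i\rangle-K^\circ|+|K-K^\circ|+|X-X^\circ|\big),$$

with $C_t$ locally bounded on $[0,T^\star)$. Gronwall's lemma gives $I_t\to0$ for $t<T^\star$. Now $\langle|a^i-\phi^i|\rangle=|K-\langle\phi^i\rangle|$ is bounded, and $\phi=0$ after $T^\star$. Hence (4.8) holds. By the moment bounds, it also holds in mean square.

Finally, let producer $i$ use any strategy $\tilde a$, and put $\xi=\lambda+\partial_yw(t,y^i)$. The Itô–Krylov formula for $e^{-rt}(ny^iU+w(t,y^i))$ gives

$$n^2(\tilde J_i-x^i_0U_0)-w(0,y^i_0)=\tilde{\mathbb E}\int_0^Te^{-rt}\Big[\tilde a(\Lambda-\lambda)+(\tilde a-\phi^i)(\xi-by^i-\beta\tilde a)+\tilde e^i\Big]dt,$$

with $|\tilde e^i|\le Cy^i(|a^i-\phi^i|+|\eta^i|)$. Before $\tau$, the first two terms are nonpositive. For $\tilde a=a^i$, the first vanishes and the second is at most $C(1+y^i)|a^i-\phi^i|$ in absolute value. The density $d\tilde{\mathbb P}/d\mathbb P$ has bounded moments, so

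$$n^2(\tilde J_i-J_i)\le C(\|a^i-\phi^i\|+\|\eta^i\|)+o(1),$$

uniformly in $i$ and $\tilde a$. Averaging over $i$ completes the proof. ∎

## 5 Linear price function

In this section, $P(x)=d_1-d_2x$. In the MFG of [12], the representative producer takes deterministic paths $(\bar x,\bar\nu)$ as given and maximizes

$$\mathbb E\int_0^Te^{-rt}\Big(\pi(x_t+N\bar x_t)x_t-\nu_t\big(\alpha+\beta(\nu_t+N\bar\nu_t)\big)\Big)dt.$$

We impose the same constraint (2.1) as in the finite game. If $V$ is the value function, the optimal feedback is

$$\nu^\star(t,x)=\min\Big\{Mx,\ \frac1{2\beta}\big(\partial_xV-\alpha-\beta N\bar\nu_t\big)^+\Big\}.$$

By linearity and independence, this is exactly the best-response problem when each producer observes only their own capacity. The next theorem shows that observing rivals changes investment at leading order.

**Theorem 5.1.** *Let Assumption 2.1 hold with a linear price, and suppose that*

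$$\sigma^4\ne(r+2\delta)^2+4hd_2/\beta. \tag{5.1}$$

*Then there is $\kappa>0$ such that, for all large $n$, every equilibrium, and all bounded measurable paths $(\bar x,\bar\nu)$,*

$$\mathbb E\int_0^T\sum_{i=1}^n\big|\nu^i_t-\nu^\star(t,x^i_t)\big|\,dt\ge\kappa.$$

The paths may depend on $n$, so every equilibrium of the MFG is covered. Since total investment stays bounded, a fixed fraction of it is misallocated. Condition (5.1) holds in particular when $\sigma^2<r+2\delta$, the case computed in [12].

We first rescale the representative problem. Set $\chi(t,y)=\frac n2(\partial_xV(t,y/n)-\alpha-\beta N\bar\nu_t)$, so that $n\nu^\star(t,y/n)=\Psi(y,\chi)$. Define

$$\hat H(y,\chi)=\max_{0\le a\le My}\big(a\chi-\tfrac\beta2a^2\big),\qquad\mathcal Ag=\partial_tg+\tfrac{\sigma^2}2\partial_{yy}(y^2g)-\delta y\partial_yg-(r+2\delta)g.$$

Note that $\partial_{yy}(\partial_t+\mathcal L-r)f=\mathcal A\partial_{yy}f$.

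**Lemma 5.1.** *In the sense of distributions,*

$$\mathcal A\partial_y\chi+\partial_{yy}[\hat H(y,\chi)]=hd_2. \tag{5.2}$$

*Uniformly in $(n,\bar x,\bar\nu)$, we have $-C\le\partial_y\chi\le0$, and the functions $\chi(t,y)-\chi(t,1)$ are locally equicontinuous. For each $\varphi\in C_c^\infty(0,\infty)$, the integral $\int\hat H(y,\chi)\varphi''dy$ is uniformly bounded.*

*Proof.* Multiply the Hamilton–Jacobi–Bellman equation for $V$ by $n^2/2$ and differentiate twice in $y$. This gives (5.2).

The dynamics are linear, the constraint is convex and the reward is concave, so $V$ is concave in $x$. For a fixed growth-rate process $\nu/x$, the payoff is a quadratic polynomial in the initial capacity, with uniformly bounded leading coefficient. Taking the supremum gives $\partial_{xx}V\ge-C$. Since $\partial_y\chi=\frac12\partial_{xx}V$, the first bound follows.

Next,

$$\partial_y[\hat H(y,\chi)]=\Psi(y,\chi)\,\partial_y\chi+M(\chi-\beta My)^+.$$

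The first term is locally bounded and the second is uniformly Lipschitz in $y$, which proves the last claim. By (5.2), the maps $t\mapsto\int\varphi\,\partial_y\chi\,dy$ are then uniformly Lipschitz. Approximating indicators of intervals by test functions in $L^1$ gives equicontinuity. ∎

*Proof of Theorem 5.1.* Suppose, for contradiction, that $\mathbb E\int_0^T\langle|a^i-\Psi(y^i,\chi^n)|\rangle dt\to0$ along some sequence of equilibria and paths, with $n\to\infty$.

*Step 1: the limit of the MFG feedbacks.* Pass to a subsequence along which $\chi^n-\chi^n(\cdot,1)$ and $\mathbb Em^n$ converge. By Proposition 3.1, we may also assume that $\int\Psi(y,\chi^n)\,d\mathbb Em^n_t\to K^\circ_t$ for almost every $t$.

By Lemma 4.2, there is a continuous function $\chi$ on $(0,T^\star)\times(0,\infty)$ such that $\chi^n(t,\cdot)\to\chi(t,\cdot)$ locally uniformly, for almost every $t$. The same lemma provides a nondegenerate compact rectangle $\mathcal R$ on which $0<\chi<\beta My$. By Lemma 5.1 and dominated convergence, inside $\mathcal R$ we have

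$$\mathcal A\partial_y\chi+\partial_{yy}\big[\chi^2/2\beta\big]=hd_2. \tag{5.3}$$

*Step 2: the limit of the equilibria.* By Corollary 4.1, $\phi^n\to\chi/\beta$ on $\mathcal R$. Neither constraint binds at this limit. Therefore $\Xi^n\to v:=\chi+by>0$, uniformly in $y$ and in measure.

By (4.4), both $\partial_y\Xi^n=\partial_{yy}w^n$ and $H(t,y,\Xi^n)$ are bounded in $L^2$ on $\mathcal R$. We take expectations in (4.2), differentiate twice in $y$, and pass to the limit:

$$\mathcal A\partial_yv+\partial_{yy}\big[v(v-by)/\beta\big]=2\sigma^2b. \tag{5.4}$$

*Step 3: the two equations are incompatible.* By (2.4), $\mathcal Ab=\sigma^2b+b^2/\beta-hd_2$. Subtracting (5.3) from (5.4) thus gives $\partial_{yy}(v^2)=2\beta\sigma^2b$. Hence $v=\sqrt Q$, where

$$Q=A_2y^2+2A_1y+A_0,\qquad A_2=\beta\sigma^2b_t>0,$$

and $A_0,A_1$ are continuous functions of time. Equation (5.4) reduces to

$$\mathcal A\partial_yv=(b/\beta)\,\partial_{yy}(yv). \tag{5.5}$$

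In particular, $\partial_yv$ and $\partial_{yy}v$ are $C^1$ in time.

Let $d=A_0A_2-A_1^2$, so that $\partial_{yy}v=d\,Q^{-3/2}$. Suppose that $d\ne0$ on some time interval. Then $v=(A_2-(\partial_yv)^2)/\partial_{yy}v$ is $C^1$ in time there, and so are $A_0$ and $A_1$. Multiply (5.5) by $Q^{3/2}$. Every term becomes a polynomial in $y$, except possibly

$$\tfrac12\sigma^2y^2\,\partial_y^3v\;Q^{3/2}=-\tfrac32\sigma^2d\;\frac{y^2(A_2y+A_1)}Q.$$

Thus $Q$ divides $y^2(A_2y+A_1)$. But $Q$ has two distinct complex roots, neither equals $-A_1/A_2$, and at most one is zero. This is impossible, so $d\equiv0$.

It follows that $\partial_yv=\pm\sigma\sqrt{\beta b_t}$, and (5.5) becomes

$$\dot b=2\big(r+2\delta-\sigma^2+2b/\beta\big)b.$$

Comparing with (2.4), we see that $b_t$ solves a fixed quadratic equation. It is therefore constant. The two differential equations then give

$$\sigma^2=r+2\delta+2b/\beta,\qquad b^2/\beta+(r+2\delta)b=hd_2.$$

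Squaring the first identity and using the second contradicts (5.1). ∎

## 6 Conclusion

Under Assumption 2.1, the ODE system of [12] predicts total capacity correctly in every closed-loop equilibrium. The division of investment is governed by (4.1), with a possibly random margin. For a linear price satisfying (5.1), it differs from the MFG prediction even in the limit.

We have not proved uniqueness for (4.1), nor excluded that the margin stays random as $n\to\infty$. Theorem 4.1 therefore describes all equilibria without asserting that they converge to a single limit. The Lasry–Lions argument does not apply directly, because $\Phi\ne\partial_\xi H$.

Our constants depend on $M$ and $\sigma$. The contradiction in Theorem 5.1 arises where the growth bound is slack, but we have not treated $M=\infty$ or $\sigma=0$. Finally, $\kappa$ is obtained by compactness. Measuring the misallocation for calibrated parameters, and its effect on subsidy design, would require solving (4.1) numerically.

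## References

[1] R. Aïd, R. Dumitrescu and P. Tankov. The entry and exit game in the electricity markets: a mean-field game approach. *J. Dyn. Games* 8, 2021.

[2] C. Alasseur, M. Basei, C. Bertucci and A. Cecchin. A mean field model for the development of renewable capacities. *Math. Financ. Econ.* 17, 2023.

[3] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econom. Theory* 92, 2000.

[4] L. Campi and Z. Wu. Mean field games for renewable energy development. arXiv:2603.23156, 2026.

[5] P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.

[6] M. Cirant, J. Jackson and D. F. Redaelli. A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526, 2025.

[7] P. DeMarzo and B. Urošević. Ownership dynamics and asset pricing with a large shareholder. *J. Polit. Econ.* 114, 2006.

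[8] M. F. Djete. Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls. *ESAIM Control Optim. Calc. Var.* 29, 2023.

[9] K. Du and Q. Meng. A revisit to $W^n_2$-theory of super-parabolic backward stochastic partial differential equations in $\mathbb R^d$. *Stochastic Process. Appl.* 120, 2010.

[10] D. Gomes and J. Saúde. A mean-field game approach to price formation. *Dyn. Games Appl.* 11, 2021.

[11] S. Hamadène, J.-P. Lepeltier and S. Peng. BSDEs with continuous coefficients and stochastic differential games. In *Backward Stochastic Differential Equations*, Pitman Res. Notes Math. 364, 1997.

[12] E. Hubert, D. Lolas and R. Sircar. A mean field game for capacity expansion modeling. arXiv:2507.10604, 2025.

[13] N. V. Krylov. *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces*. American Mathematical Society, 2008.

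[14] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30, 2020.

[15] J.-P. Lepeltier and J. San Martín. Backward stochastic differential equations with continuous coefficient. *Statist. Probab. Lett.* 32, 1997.

[16] Z. Li, A. M. Reppen and R. Sircar. A mean field games model for cryptocurrency mining. *Management Sci.* 70, 2024.

[17] S. Peng and Z. Wu. Fully coupled forward-backward stochastic differential equations and applications to optimal control. *SIAM J. Control Optim.* 37, 1999.

[18] D. Possamaï and L. Tangpi. Non-asymptotic convergence rates for mean-field games: weak formulation and McKean–Vlasov BSDEs. arXiv:2105.00484, 2021.

[19] S. Reynolds. Capacity investment, preemption and commitment in an infinite horizon model. *Internat. Econom. Rev.* 28, 1987.
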